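# Sparse representation of chance-constraints with clusters of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $\epsilon\in(0,1)$, a noise $\omega$ with independent coordinates, and a set $\mathbf K$ defined by polynomial constraints, we consider $\mathbf X^*_\epsilon=\{x:\mathrm{Prob}[(x,\omega)\in\mathbf K]\ge1-\epsilon\}$. Assume that each noise coordinate enters at most $k$ constraints, and that each constraint shares noise with at most $\Delta$ others. We show that, up to a change $\delta=(C\epsilon/\ell)^{(\ell+1)/k}$ in the risk level, $\mathbf X^*_\epsilon$ is described by one inequality whose terms each involve a connected cluster of at most $\ell$ constraints. Here $\ell\ge k\ge2$, and $C$ does not depend on the dimension. For $\Delta\ge2k-2$, an explicit example shows that only the value of $C$ can be improved. The optimal cluster size is therefore $(k+o(1))\log(1/\delta)/\log\log(1/\delta)$. If the noise has a density, semidefinite programs on the clusters yield polynomial inner and outer approximations that converge in volume, up to the tolerance $\delta$. For a chain of constraints of unrestricted degree with uniform noise, the same quantity gives the order of the best exponent in the running time, under the Exponential Time Hypothesis.

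## I. Introduction

We study a joint chance-constraint whose data are sparse. The decision $x$ lies in $\mathbf X=[-1,1]^n$, and the noise $\omega\in\mathbf\Omega=[-1,1]^p$ has a product distribution $\mu=\mu_1\otimes\dots\otimes\mu_p$. They are linked by
$$\mathbf K=\mathbf K_1\cap\dots\cap\mathbf K_m\subset\mathbf X\times\mathbf\Omega .$$
Each *constraint* $\mathbf K_j$ is defined by finitely many inequalities $g\ge0$. Its nonzero polynomials $g$ involve only the decisions indexed by a set $I_j$ and the noise coordinates indexed by a set $J_j$. With $\mathbf K_x=\{\omega:(x,\omega)\in\mathbf K\}$, the feasible set is
$$\mathbf X^*_\epsilon=\{x\in\mathbf X:\mu(\mathbf K_x)\ge1-\epsilon\}.$$

Lasserre [1], building on the volume computation of [2], obtains from semidefinite programs polynomials $h_d$ such that $\{h_d\ge0\}$ contains $\mathbf X^*_\epsilon$ and converges to it in volume. These programs involve all $n+p$ variables. Both [1] and its sequel [3] leave open whether sparsity can be exploited. Tacchi et al. [4] exploit it for the volume of $\mathbf K$, when the variables are organized in a suitable clique tree. For a chance-constraint there is a further obstacle: integrating out the noise couples all the decisions, even along a chain.

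Call the instance **$(k,\Delta)$-sparse** if each noise coordinate belongs to at most $k$ sets $J_j$, and each $J_j$ meets at most $\Delta$ others. Throughout, $k,\Delta\ge2$. Joining two constraints when they share noise defines a graph $G$. A **cluster** is a nonempty connected set of vertices of $G$. A function of $x$ is **$\ell$-local** if it is a sum of terms, each depending only on the decisions of one cluster of at most $\ell$ constraints. We ask how large $\ell$ must be for an $\ell$-local $h$ to satisfy
$$\mathbf X^*_\epsilon\subset\{x\in\mathbf X:h(x)\ge0\}\subset\mathbf X^*_{\epsilon+\delta}.\tag{1}$$

Truncated inclusion–exclusion formulas are a classical tool for joint probabilities [5], but they involve all $\ell$-tuples of constraints. The closest work on connected expansions is that of Barvinok [6] and of Mann and Waite [7]. They approximate the probability that none of $m$ events occurs, to relative error $\delta$, from intersections of $O(\log(m/\delta))$ events. Their results cover exponentially small probabilities, which ours do not, but they require every event to be sufficiently unlikely in terms of the degree of $G$. See also [8] for cumulant expansions in binomial random sets.

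### Contribution

We determine how far the representation of [1] can be made sparse.

* For $(k,\Delta)$-sparse instances, (1) holds with $\delta=(C\epsilon/\ell)^{(\ell+1)/k}$ (Theorem 3.1). This error decays superexponentially and does not depend on $n$, $m$ or $p$. No clique tree is needed, and $\epsilon$ need not be small. Under a continuity assumption, $h$ is a polynomial.
* If $\Delta\ge2k-2$, no single $\ell$-local inequality does better, apart from the value of $C$ (Theorem 3.2). The example has degree five and is affine in $x$. It also shows that the tolerance $\delta$ cannot be dropped.
* If $\mu$ has a density, the semidefinite programs of [1], solved on clusters, give $\ell$-local polynomial approximations (Theorem 3.6). For bounded local data and fixed $\delta$, their size is polynomial in $m$. The dense hierarchy can need exponential size on such data (Example 3.8).
* On a chain with uniform noise and input length $N$, optimization to tolerance $\delta$ takes time $(N/\delta)^{O(\log(1/\delta)/\log\log(1/\delta))}$. For unrestricted degrees this exponent is optimal under the Exponential Time Hypothesis, whatever representation is used (Theorem 3.7).

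The running intersection property, which is the usual condition in sparse polynomial optimization, does not give such bounds (Example 3.9).

## II. Notation, definitions and preliminary results

### A. Notation and definitions

Let $\lambda$ be the Lebesgue measure on $\mathbf X$, scaled to mass one. Note that $\mathbf X^*_\epsilon=\mathbf X$ for $\epsilon\ge1$, and $\mathbf X^*_\epsilon=\emptyset$ for $\epsilon<0$.

In this section the instance is $(k,\Delta)$-sparse and $x$ is fixed. Let $B_j\subset\mathbf\Omega$ be the event that constraint $j$ is violated, and put $r_j=\mu(B_j)$ and $a_j=r_j^{1/k}$. For $T\subset\{1,\dots,m\}$ put
$$F_T=\mu\Big(\bigcap_{j\in T}B_j^c\Big),\qquad H_T=-\log F_T,\qquad r(T)=\sum_{j\in T}r_j .$$
For the set of all constraints we write $F$, $H$ and $R$. Thus $F=\mu(\mathbf K_x)$. The function $H_T$ is increasing in $T$ and additive over the connected components of $T$. We write $T^+$ for the union of $T$ and its neighbors in $G$.

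We use two known facts. First, a vertex lies in at most $(e\Delta)^{s-1}$ clusters of size $s$ [9, Lemma 2.1]. Second, Finner's inequality [10] states that $\int\prod_jf_j\,d\mu\le\prod_j\|f_j\|_{L^k(\mu)}$ whenever each $f_j\ge0$ depends only on the coordinates in $J_j$. Applied to the indicators of $B_j$ and of $B_j^c$, it gives
$$\mu\Big(\bigcap_{j\in T}B_j\Big)\le\prod_{j\in T}a_j,\qquad r(T)\le kH_T.\tag{2}$$

### B. The cluster expansion

When $H_S<\infty$, define $\phi_S=\sum_{U\subset S}(-1)^{|S\setminus U|}H_U$. By Möbius inversion, $H_T=\sum_{S\subset T}\phi_S$ whenever $H_T<\infty$. This is the linked-cluster expansion of statistical physics [11].

Split each $H_U$ over the components of $U$. A cluster $T\subset S$ is a component of $U$ exactly when $U=T\cup U'$ with $U'\subset S\setminus T^+$. The alternating sum over $U'$ vanishes unless $S\subset T^+$. Hence
$$\phi_S=\sum_{T\text{ cluster},\ T\subset S\subset T^+}(-1)^{|S\setminus T|}H_T .$$
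In particular, $\phi_S=0$ unless $S$ is a cluster.

Let $\mathcal C_\ell$ be the set of clusters of size at most $\ell$, so that $|\mathcal C_\ell|\le m(e\Delta)^\ell$. Let $\Phi_\ell(T)$ be the sum of $\phi_S$ over those $S\in\mathcal C_\ell$ that are contained in $T$. For the set of all constraints,
$$\Phi_\ell=\sum_{T\in\mathcal C_\ell}c_TH_T,\qquad c_T=\sum_{i=0}^{\ell-|T|}(-1)^i\binom{|T^+\setminus T|}{i}.\tag{3}$$

### C. Superexponential decay

For complex $z$ define
$$Z_T(z)=\int\prod_{j\in T}(1-z_j1_{B_j})\,d\mu=\sum_{U\subset T}w(U),\qquad w(U)=\mu\Big(\bigcap_{j\in U}B_j\Big)\prod_{j\in U}(-z_j).$$
The weight $w$ is multiplicative over components, and $|w(U)|\le\prod_{j\in U}|z_j|a_j$ by (2). Put $\theta=1/(30(\Delta+1))$ and $\gamma=1/(\Delta+2)$. Then for every vertex $j$,
$$\sum_{\text{clusters }U\ni j}(2e\theta)^{|U|}\le\sum_{s\ge1}(e\Delta)^{s-1}(2e\theta)^s\le4e\theta\le\gamma.\tag{4}$$

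The first lemma is the standard induction of Dobrushin; see [12], and [6], [7] for closely related statements.

**Lemma 2.1.** *Suppose $|z_j|a_j\le2\theta$ for all $j\in T$. Then $Z_T\ne0$, and $|Z_T/Z_{T\setminus j}-1|\le\gamma$ for $j\in T$. Moreover, $|Z_{T\setminus U^+}|\le e^{|U|}|Z_T|$ for every set $U$.*

*Proof.* We use induction on $|T|$. Separating the component that contains $j$ gives
$$Z_T=Z_{T\setminus j}+\sum_{\text{clusters }U,\ j\in U\subset T}w(U)\,Z_{T\setminus U^+}.$$
The last assertion for $T\setminus j$, together with (4), bounds the sum by $\gamma|Z_{T\setminus j}|$. This proves the first two assertions. For the last, remove the at most $(\Delta+1)|U|$ elements of $T\cap U^+$ one at a time, and use $(1-\gamma)^{-(\Delta+1)}\le e$. ∎

Part (b) of the next lemma removes the smallness assumption.

**Lemma 2.2.** *Let $S$ be a cluster of size $s$.*

*(a) If $a_j\le\theta$ for all $j\in S$, then $H_S<\infty$ and $|\phi_S|\le(2/\theta)^s\prod_{j\in S}a_j$.*

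*(b) If $H_S\le\Lambda_0$, then $|\phi_S|\le C_0^s\prod_{j\in S}a_j$, where $C_0=C_0(k,\Delta,\Lambda_0)$.*

*Proof.* In case (a), Lemma 2.1 at $z=(1,\dots,1)$ gives $F_S>0$. In both cases we may assume that all $a_j>0$, since otherwise $\phi_S=0$.

On the cube $[0,1]^S$ we have $Z_S\ge F_S>0$, and the values of $Z_S$ at the vertices are the $F_U$ with $U\subset S$. Writing $\partial_S=\prod_{j\in S}\partial/\partial z_j$, we get
$$\phi_S=-\int_{[0,1]^S}\partial_S\log Z_S(t)\,dt .$$
Fix $t$ in the cube, and consider the polydisc $|z_j-t_j|\le\theta/a_j$. Let $L=\{j\in S:a_j\le\theta\}$ and $A=S\setminus L$. On the polydisc, $|z_j|a_j\le2\theta$ for $j\in L$, and $|z_j|a_j\le2$ for $j\in A$.

By Lemma 2.1, $Z_L$ is a product of at most $s$ holomorphic factors, each within $\gamma$ of $1$. So it has a logarithm of modulus at most $s$. Cauchy's estimate gives
$$|\partial_S\log Z_L(t)|\le s\prod_{j\in S}(a_j/\theta).$$
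This proves (a).

For (b), put $Q=Z_S/Z_L$. Given $U\subset S$, let $W$ be the union of those components of $U$ that meet $A$. Summing over $U\setminus W$ first gives
$$Q=\sum_Ww(W)\,Z_{L\setminus W^+}/Z_L ,$$
where $W$ ranges over the subsets of $S$ all of whose components meet $A$. Such a set is determined by $W\cap A$ and by the components of $W\cap L$. Each of these components contains one of the at most $\Delta|A|$ neighbors of $A$. Lemma 2.1 and (4) therefore give, on the polydisc,
$$|Q|\le(1+2e)^{|A|}(1+\gamma)^{\Delta|A|}\le18^{|A|}.$$
By (2), $|A|\le k\Lambda_0\theta^{-k}$. Hence $|Q|\le M$ for a constant $M\ge1$.

At the center, $Q(t)\ge F_S\ge e^{-\Lambda_0}$. Shrink the polydisc about $t$ by the factor $\kappa=e^{-\Lambda_0}/(4M)$. The Schwarz lemma on complex lines through $t$ gives $|Q-Q(t)|\le2M\kappa\le Q(t)/2$ on the smaller polydisc. There $|\log(Q/Q(t))|\le1$, and Cauchy's estimate gives
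$$|\partial_S\log Q(t)|\le\prod_{j\in S}\frac{a_j}{\kappa\theta}.$$
Adding the two estimates proves (b) with $C_0=2/(\kappa\theta)$. ∎

**Corollary 2.3.** *There is $C_1=C_1(k,\Delta,\Lambda_0)$ such that, for $0<\Lambda\le\Lambda_0$ and $\ell\ge k$,*
$$\sum_{|S|>\ell,\ H_S\le\Lambda}|\phi_S|\le\frac R{k\Lambda}\Big(\frac{C_1\Lambda}\ell\Big)^{(\ell+1)/k}.\tag{5}$$
*In particular,*
$$H_T\le\Lambda\quad\Longrightarrow\quad|H_T-\Phi_\ell(T)|\le(C_1\Lambda/\ell)^{(\ell+1)/k}.\tag{6}$$

*Proof.* Let $|S|=s>k$ and $H_S\le\Lambda$. The arithmetic–geometric mean inequality and (2) give
$$\prod_{j\in S}a_j\le\Big(\frac{r(S)}s\Big)^{s/k}\le\Big(\frac{k\Lambda}s\Big)^{s/k}\frac{r(S)}{k\Lambda}.$$
The sum of $r(S)$ over all clusters of size $s$ is at most $(e\Delta)^sR$. So size $s$ contributes at most $\frac R{k\Lambda}(b\Lambda/s)^{s/k}$ to (5), where $b=k(e\Delta C_0)^k$. For $s=\ell+1+i$,
$$(b\Lambda/s)^{s/k}\le(b\Lambda/\ell)^{(\ell+1)/k}\,\big(b\Lambda_0/(i+1)\big)^{i/k}.$$
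The last factor is summable over $i\ge0$. Its sum is absorbed into $C_1$ because $(\ell+1)/k\ge1$. For (6), apply (5) to the constraints in $T$ and use $r(T)\le k\Lambda$. ∎

### D. Clusters detect a large risk

Estimate (6) says nothing when $H$ is large. To represent $\mathbf X^*_\epsilon$ by one inequality, we must also prevent $\Phi_\ell$ from being small at such points.

**Lemma 2.4.** *There are constants $\gamma_0>0$ and $C_2$, depending only on $k,\Delta,\Lambda_0$, with the following property. Let $\ell\ge k$ and $0<\Lambda\le\min(\Lambda_0,\gamma_0\ell)$. If $H_S\le\Lambda$ for all $S\in\mathcal C_\ell$, and $\Phi_\ell\le\Lambda$, then $H\le C_2\Lambda$.*

*Proof.* Choose $\Lambda_1\in(0,\theta^k]$ so small that $\sum_{s>k}(2e\Delta/\theta)^s\Lambda_1^{s/k-1}\le1/(2k)$.

Suppose first that $\Lambda\le\Lambda_1$. Since $r_j\le H_{\{j\}}\le\Lambda$, Lemma 2.2(a) applies to every cluster. Thus $H<\infty$. For $|S|=s>k$ we have $\prod_{j\in S}a_j\le\Lambda^{s/k-1}r(S)$. Summing over clusters gives $|H-\Phi_\ell|\le R/(2k)\le H/2$, and so $H\le2\Lambda$.

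Now let $\Lambda>\Lambda_1$. It suffices to bound $H$ by a constant. Since $\ell\ge\Lambda_1/\gamma_0$, the choice of $\gamma_0$ lets us assume that $\ell$ exceeds any given constant.

*Step 1: $R$ is bounded.* By (5), there is a constant $t\ge k$ such that
$$\sum_{t<|S|\le\ell}|\phi_S|\le\frac R{2(\Delta+1)}.\tag{7}$$
Assume $\ell\ge(\Delta+1)^t$, so that all balls of radius $t$ in $G$ belong to $\mathcal C_\ell$. Coloring $G$ with $\Delta+1$ colors gives an independent set $V$ with $r(V)\ge R/(\Delta+1)$. Number the constraints so that $V$ comes first. Let $T_j$ consist of the $i\le j$ within distance $t$ of $j$. Then
$$H_{T_j}-H_{T_j\setminus j}=\sum_{j\in S\subset T_j}\phi_S .$$
The left side is nonnegative, and it equals $H_{\{j\}}\ge r_j$ for $j\in V$.

Sum over $j$. Each cluster of size at most $t$ occurs exactly once. Every other cluster that occurs does so once and belongs to $\mathcal C_\ell$. Hence (7) gives $\Phi_\ell\ge R/(2(\Delta+1))$, so $R\le2(\Delta+1)\Lambda_0$.

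*Step 2: $H$ is bounded.* A cluster with $|S|\le t$ satisfies
$$|\phi_S|\le2^tH_S\le2^te^{H_S}(1-F_S)\le2^te^{\Lambda_0}r(S).$$
Together with (7) and Step 1, this gives a constant $B$ such that $|\Phi_\ell(T)|\le B$ for every $T$.

The set $T_0=\{j:r_j>e^{-B-2}\}$ has bounded size, so we may assume $|T_0|\le\ell$. Then $H_{T_0}=\Phi_\ell(T_0)\le B$. Add the other constraints one at a time. If $H_T\le B+1$ and $j\notin T_0$, then
$$F_{T\cup j}\ge e^{-B-1}-e^{-B-2}\ge e^{-B-2}.$$
So (6) applies to $T\cup j$, with $B+2$ in place of $\Lambda$ and $\Lambda_0$. For $\ell$ large it gives $H_{T\cup j}\le\Phi_\ell(T\cup j)+1\le B+1$. By induction, $H\le B+1$. ∎

## III. Main result

We now let $x$ vary. Each $F_T(x)$ depends only on the decisions that enter the constraints in $T$.

**Theorem 3.1.** *Let $\bar\epsilon<1$. There is $C=C(k,\Delta,\bar\epsilon)$ such that the following holds for all $\epsilon\in(0,\bar\epsilon]$ and $\ell\ge k$, with*
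$$\delta=(C\epsilon/\ell)^{(\ell+1)/k}.$$
*Every $(k,\Delta)$-sparse instance admits $\ell$-local functions $h^-$ and $h^+$ with*
$$\mathbf X^*_{\epsilon-\delta}\subset\{h^-\ge0\}\subset\mathbf X^*_\epsilon\subset\{h^+\ge0\}\subset\mathbf X^*_{\epsilon+\delta}.\tag{8}$$
*If the functions $F_T$ are continuous, then $h^\pm$ can be chosen to be polynomials.*

Continuity holds, for instance, when $\mu$ has a density and no $g(x,\cdot)$ with $x\in\mathbf X$ vanishes identically.

*Proof.* Put $\Lambda=-\log(1-\epsilon)$, so that $\epsilon\le\Lambda\le\epsilon/(1-\bar\epsilon)$. We may assume that $\Lambda/\ell$ is below any given positive constant. Otherwise a large $C$ makes $\delta\ge1$, and $h^+=0$, $h^-=-1$ will do.

With $c_T$ as in (3) and $P=2+2\sum_{T\in\mathcal C_\ell}|c_T|$, define
$$\xi(y)=-\log\min\{1,\max\{y,e^{-2\Lambda}\}\},\qquad u_T(y)=c_T\,\xi(y)+P\max\{\xi(y)-\Lambda,0\},$$
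$$\Psi(x)=\sum_{T\in\mathcal C_\ell}u_T(F_T(x)).$$
The function $\Psi$ is $\ell$-local. We claim that, for a constant $C'$ and $\eta_\ell=(C'\Lambda/\ell)^{(\ell+1)/k}$,
$$H\le\Lambda\ \Longrightarrow\ \Psi\le H+\eta_\ell,\qquad\qquad\Psi<2\Lambda\ \Longrightarrow\ H\le\Psi+\eta_\ell.\tag{9}$$

If $H\le\Lambda$, then $\Psi=\Phi_\ell$, and (6) gives the first implication. If $H_T\ge2\Lambda$ for some $T\in\mathcal C_\ell$, then $\Psi\ge P\Lambda-2\Lambda\sum|c_T|=2\Lambda$. So $\Psi<2\Lambda$ forces $H_T<2\Lambda$ on $\mathcal C_\ell$, and then $\Phi_\ell\le\Psi<2\Lambda$. Lemma 2.4, applied with $2\Lambda$, gives $H\le2C_2\Lambda$. Now (6), applied with this bound, gives the second implication.

Since $(\ell+1)/k\ge1+1/k$ and $\Lambda/\ell$ is small, we have $\eta_\ell<\Lambda/3$. For any $\eta\in[\eta_\ell,\Lambda/3)$, put $h^\pm=\Lambda\pm\eta-\Psi$. As $|F-F'|\le|\log F-\log F'|$ on $(0,1]$, (9) gives
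$$\begin{aligned}&h^+\ge0\ \text{ on }\mathbf X^*_\epsilon,&&h^+<-\eta\ \text{ outside }\mathbf X^*_{\epsilon+3\eta},\\&h^-<0\ \text{ outside }\mathbf X^*_\epsilon,&&h^-\ge\eta\ \text{ on }\mathbf X^*_{\epsilon-3\eta}.\end{aligned}\tag{10}$$
Take $\eta=\eta_\ell$, and choose $C$ so that $3\eta_\ell\le\delta$. This proves (8).

In the continuous case, approximate each term uniformly by a polynomial in the same variables. Approximate $h^+$ from above and $h^-$ from below, with total error at most $\eta$. By (10), the inclusions (8) persist. ∎

### A. A matching lower bound

The example below has a probability function that is a constant plus a multiple of $x_1\cdots x_n$. The parity argument of Minsky and Papert [13] then applies.

**Theorem 3.2.** *Let $k\ge2$ and $\bar\epsilon<1$. There is $c=c(k,\bar\epsilon)>0$ such that the following holds for all $\epsilon\in(0,\bar\epsilon]$ and $\ell\ge k$, with*
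$$\delta=(c\epsilon/\ell)^{(\ell+1)/k}.$$
*There is a $(k,2k-2)$-sparse instance with uniform noise and continuous $F_T$, in which each constraint is one inequality of degree five, affine in one decision variable, such that every measurable $\ell$-local $h$ satisfies*
$$\mathbf X^*_\epsilon\subset\{h\ge0\}\ \Longrightarrow\ \lambda\big(\{h\ge0\}\setminus\mathbf X^*_{\epsilon+\delta}\big)\ge2^{-\ell-2},$$
$$\{h\ge0\}\subset\mathbf X^*_\epsilon\ \Longrightarrow\ \lambda\big(\mathbf X^*_{\epsilon-\delta}\setminus\{h\ge0\}\big)\ge2^{-\ell-2}.$$

*Proof.* Let $n>k$, and read indices modulo $n$. The noise consists of $\omega_1,\dots,\omega_n,s_1,\dots,s_n$, uniform on $[-1,1]$. For a scale $t>0$ put $u_j=\omega_j/t$ and $\rho_j=u_j^2+\dots+u_{j+k-1}^2$. Constraint $j$ is
$$\frac{1+s_j}2\ \ge\ (1-\rho_j)\Big(1+\frac{\rho_j}2+x_ju_ju_{j+1}\Big).\tag{11}$$
This instance is $(k,2k-2)$-sparse.

The last factor in (11) lies in $[1,1+\rho_j]$. So the right side is at most $1$, and it has the sign of $1-\rho_j$. Integrating out the $s_j$ gives
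$$F(x)=\mathbb E\prod_{j=1}^n\big[e_j-x_j(1-\rho_j)_+u_ju_{j+1}\big],\qquad e_j=1-(1-\rho_j)_+(1+\rho_j/2).$$
The same computation shows that each $F_T$ is a polynomial.

Expand the product. Both $e_j$ and $\rho_j$ are even in every $u_i$. A term therefore has mean zero unless it contains none or all of the edges $\{j,j+1\}$ of the cycle. Hence
$$F(x)=F(0)+\tau\prod_{j=1}^n(-x_j),\qquad\tau=\mathbb E\prod_{j=1}^n(1-\rho_j)_+u_j^2.\tag{12}$$

The value $F(0)$ is continuous in $t$. It tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$. Choose $t$ with $F(0)=1-\epsilon$. A violation of constraint $j$ requires $\rho_j<1$ almost surely, and $e_1\le\rho_1$. Thus
$$\epsilon\le nt^k,\qquad1-\bar\epsilon\le\mathbb E\rho_1\le k/t^2 .$$
Put $\kappa=\sqrt{(1-\bar\epsilon)/(2k)}$, so that $\kappa t\le1$ and $k\kappa^2\le1/2$. Restricting the expectation in (12) to the event that all $|u_j|\le\kappa$ gives
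$$\tau\ge2^{-n}(\kappa^3t/3)^n\ge(\kappa^3/6)^n(\epsilon/n)^{n/k}.$$

Now take $n=\ell+1$. Every term of an $\ell$-local $h$ omits a coordinate. So for each $y\in(0,1]^n$,
$$\sum_{\sigma\in\{\pm1\}^n}\Big(\prod_j(-\sigma_j)\Big)\,h(\sigma_1y_1,\dots,\sigma_ny_n)=0.\tag{13}$$
By (12), the points with a plus sign in (13) are feasible. Those with a minus sign have risk $1-F=\epsilon+\tau\prod y_j$. If $h\ge0$ at all the former, then $h\ge0$ at one of the latter at least.

The mean of $-\sum\log y_j$ over $(0,1]^n$ is $n$. By Markov's inequality, $\prod y_j>e^{-2n}$ on a set of measure at least $1/2$. This proves the first implication for every $\delta\le\tau e^{-2n}$, and hence for the stated $\delta$.

For the second implication, $h<0$ at all points with a minus sign. So $h<0$ at some point with a plus sign, where the risk is $\epsilon-\tau\prod y_j$. We conclude in the same way. ∎

**Corollary 3.3.** *Fix $\epsilon\in(0,1)$, $k\ge2$ and $\Delta\ge2k-2$. Let $\ell^*(\delta)$ be the least $\ell$ such that every $(k,\Delta)$-sparse instance with continuous $F_T$ admits an $\ell$-local polynomial satisfying (1). Then*
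$$\ell^*(\delta)=(k+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\to0).$$

*Proof.* In both Theorem 3.1 and Theorem 3.2, $\log(1/\delta)=(\ell\log\ell)/k+O(\ell)$. ∎

**Remark 3.4.** Without the tolerance $\delta$, the volume guarantee of [1] fails for bounded $\ell$. Consider (11) with $n$ large, so that $\lambda(\mathbf X^*_\epsilon)=1/2$. By [14], a polynomial of degree $\ell$ on $\{\pm1\}^n$ disagrees in sign with parity at no fewer than $\sum_{i\le(n-\ell-1)/2}\binom ni$ points. Apply this to each orbit in (13), after adding a small positive constant to $h$ on that orbit. It follows that every $\ell$-local outer approximation has volume $1-o(1)$ as $n\to\infty$.

### B. Semidefinite relaxations and asymptotic guarantees

Let $\mathbf A=\{g_1\ge0,\dots,g_q\ge0\}\subset\mathbf X\times\mathbf\Omega$, where the $g_i$ are scaled to have sup norm one on $\mathbf X\times\mathbf\Omega$. The semidefinite program of order $d$ in [1] reads
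$$\inf\Big\{\int\pi\,d(\lambda\otimes\mu):\ \pi=\Sigma,\quad\pi-1=\Sigma_0+\sum_i\Sigma_ig_i\Big\}.\tag{14}$$
Here $\Sigma$ and the $\Sigma_i$ are sums of squares in the variables that occur in the $g_i$, and all terms have degree at most $2d$. Every feasible $\pi$ satisfies $\int\pi(x,\cdot)\,d\mu\ge\mu(\mathbf A_x)$ on $\mathbf X$.

Convergence rates for (14) are known for a fixed set [15]. We need a bound that is uniform over all clusters. It comes from composing the $g_i$ with a smoothed step function, a device also used in [16].

**Lemma 3.5.** *For $0<\sigma\le1/2$, program (14) has a feasible $\pi$, at order $(q/\sigma)^{O(1)}\max_i\deg g_i$, such that*
$$\pi-1_{\mathbf A}\le6\sigma+3\sum_i1_{\{|g_i|\le\sigma\}}\quad\text{on }\mathbf X\times\mathbf\Omega .$$

*Proof.* Let $\nu=\lceil q/\sigma^2\rceil$. Jackson's theorem gives a polynomial $\chi$ of degree $(q/\sigma)^{O(1)}$ with $\chi^2\le1$ on $[-1,1]$, $\chi^2\le\sigma/\nu$ on $[0,1]$, and $\chi^2\ge1/4$ on $[-1,-\sigma]$. Put
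$$y=\frac1q\sum_ig_i\,\chi(g_i)^2,\qquad\pi=(1+y)^{2\nu}.$$
The univariate polynomial $(1+y)^{2\nu}-1-2\nu y$ is nonnegative, hence a sum of squares. So $\pi$ is feasible.

On $\mathbf X\times\mathbf\Omega$ we have $-1\le y\le\sigma/\nu$, and so $\pi\le e^{2\sigma}\le1+4\sigma\le3$. If some $g_i\le-\sigma$, then $y\le\sigma/\nu-\sigma/(4q)$, and so $\pi\le e^{2\sigma-1/(2\sigma)}\le6\sigma$. At every other point outside $\mathbf A$, some $|g_i|\le\sigma$. ∎

Let $T\in\mathcal C_\ell$, with defining polynomials $g_1,\dots,g_q$. Following the treatment of complements in [1], put
$$\mathbf A_0=\{g_1,\dots,g_q\ge0\},\qquad\mathbf A_i=\{g_1,\dots,g_{i-1}\ge0,\ -g_i\ge0\}\quad(1\le i\le q).$$
Let $\pi_i$ solve (14) for $\mathbf A_i$ to within $1/d$. Then the polynomials
$$\overline F_T=\int\pi_0\,d\mu,\qquad\underline F_T=1-\sum_{i\ge1}\int\pi_i\,d\mu$$
satisfy $\underline F_T\le F_T\le\overline F_T$ on $\mathbf X$. Write $E_T=\overline F_T-\underline F_T$.

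The functions $u_T$ have the common Lipschitz constant $L=2Pe^{2\Lambda}$. Choose univariate polynomials $v_T$ with $u_T-1/d\le v_T\le u_T$ on the range of $\overline F_T$ over $\mathbf X$. With $\eta=\eta_\ell$, define the $\ell$-local polynomials
$$h_d^+=\Lambda+\eta-\sum_{T\in\mathcal C_\ell}\big[v_T(\overline F_T)-LE_T\big],$$
$$h_d^-=\Lambda-\eta-\sum_{T\in\mathcal C_\ell}\big[v_T(\overline F_T)+LE_T+1/d\big].$$
In the trivial case of Theorem 3.1, we keep the constants $0$ and $-1$ instead.

**Theorem 3.6.** *In the setting of Theorem 3.1, let $\mu$ have a density.*

*(a) For every $d$, $\{h_d^-\ge0\}\subset\mathbf X^*_\epsilon\subset\{h_d^+\ge0\}$. As $d\to\infty$,*
$$\lambda\big(\{h_d^+\ge0\}\setminus\mathbf X^*_{\epsilon+\delta}\big)\to0,\qquad\lambda\big(\mathbf X^*_{\epsilon-\delta}\setminus\{h_d^-\ge0\}\big)\to0.$$

*(b) Fix $k,\Delta,\epsilon,\ell$ and a number $D$. Suppose that each $\mu_i$ has a density at most $D$. Suppose also that each constraint has at most $D$ variables and at most $D$ inequalities, of degree at most $D$. Then both volumes are at most $\zeta$ for some $d=(m/\zeta)^{O(1)}$. The total size of the programs, and the number of monomials of $h_d^\pm$, are $(m/\zeta)^{O(1)}$.*

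*(c) Suppose in addition that $\max_\omega|g(x,\omega)|\ge1/D$ for every $x\in\mathbf X$ and every scaled defining polynomial $g$. If the $\pi_i$ are taken from Lemma 3.5, then $h_d^\pm$ satisfy (8) for some $d=m^{O(1)}$.*

*Proof.* Since $|u_T(\overline F_T)-u_T(F_T)|\le LE_T$, both $h_d^+-h^+$ and $h^--h_d^-$ lie between $0$ and $\sum_T(2LE_T+1/d)$. This gives the inclusions. By (10) and Markov's inequality, both volumes are at most
$$\frac1\eta\sum_{T\in\mathcal C_\ell}\Big(2L\int E_T\,d\lambda+\frac1d\Big).\tag{15}$$

The sets $\mathbf A_0,\dots,\mathbf A_q$ cover $\mathbf X\times\mathbf\Omega$, and they overlap only where some $g_i$ vanishes. So the polynomials of Lemma 3.5 give
$$E_T(x)\le(q+1)\Big(6\sigma+4\sum_i\mu\{\omega:|g_i(x,\omega)|\le\sigma\}\Big).\tag{16}$$
Once $d$ reaches the order in Lemma 3.5, near-optimal solutions satisfy the integral of (16) over $\mathbf X$, up to an added $(q+1)/d$. The zero sets of the $g_i$ are $\lambda\otimes\mu$-null. Letting $\sigma\to0$ proves (a).

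For (b), we use the Remez inequality of [17]. If $g$ has degree at most $D$ and sup norm one on a cube of dimension at most $D$, then $\{|g|\le\sigma\}$ has relative volume at most $C_D\sigma^{1/D}$. Since $|\mathcal C_\ell|$ and $L$ are $O(m)$, the bound (15) is $O(m^2(\sigma^{1/D}+1/d))$. This gives the order $d$.

There are $O(m)$ programs, each in at most $D\ell$ variables. The polynomial $\overline F_T$ is nonnegative on $\mathbf X$ and has bounded integral, so its maximum is $d^{O(1)}$ by Nikolskii's inequality. Jackson's theorem then gives $v_T$ of degree $(md)^{O(1)}$. This proves (b).

In case (c), the Remez inequality applies to each $g(x,\cdot)$. Then (16) gives $|h_d^\pm-h^\pm|\le\eta$ on $\mathbf X$ for some $d=m^{O(1)}$, and (8) follows from (10). ∎

### C. Optimization on a chain

Theorem 3.2 concerns one inequality without auxiliary variables. We now give a bound that applies to any method.

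In a *chain instance*, $\omega$ is uniform on $[-1,1]^{m+1}$, and constraint $j$ involves only $(x_j,\omega_{j-1},\omega_j)$. The polynomials have rational coefficients and arbitrary degrees. They are written densely, and the input has length $N$.

Given a rational cost $c\in[-1,1]^m$ and a tolerance $\delta$, the task is as follows. Either report correctly that $\mathbf X^*_\epsilon=\emptyset$, or return an algebraic point $x\in\mathbf X^*_{\epsilon+\delta}$ with $c^\top x\le\inf_{x'\in\mathbf X^*_\epsilon}c^\top x'+\delta$.

By [18] and the standard linear-size reduction from 3-SAT, the Exponential Time Hypothesis (ETH) excludes time $2^{o(\nu)}$ for 1-in-3-SAT with $\nu$ variables and at most $\nu$ clauses.

**Theorem 3.7.** *Fix a rational $\epsilon\in(0,1)$. For small $\delta$, put $\ell_\delta=\log(1/\delta)/\log\log(1/\delta)$.*

*(a) The task can be solved deterministically in time $(N/\delta)^{O(\ell_\delta)}$.*

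*(b) Under ETH, no deterministic algorithm distinguishes $\mathbf X^*_\epsilon\ne\emptyset$ from $\mathbf X^*_{\epsilon+\delta}=\emptyset$ on chain instances in time $(N/\delta)^{o(\ell_\delta)}$.*

*Proof of (a).* Round each noise coordinate to the midpoint of its cell in a uniform grid of $M$ cells. With all other variables fixed, the indicator of $\mathbf K$ is constant on all but $2N$ of the cells. Rounding the coordinates one at a time therefore changes $F(x)$ by at most $2N(m+1)/M$. This is at most $\delta/4$ for some $M=O(N^2/\delta)$.

For the rounded noise, list $\pm1$ and the roots in $[-1,1]$ of the nonzero polynomials $g(\cdot,a,a')$. Here $g$ belongs to constraint $j$, and $a,a'$ are midpoints. The constraints are closed, so moving $x_j$ to either adjacent point of its list does not decrease $F$. One of these two moves does not increase the cost. We may thus restrict each $x_j$ to its list, which can be computed in time polynomial in $N/\delta$.

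Apply (10) to the rounded instance, with $k=\Delta=2$, risk level $\epsilon+\delta/4$, $\eta=\delta/6$ and $\ell=O(\ell_\delta)$. Each term of $h^+$ involves at most $\ell$ consecutive decisions, and is evaluated by multiplying $M\times M$ matrices. Round the terms upward to rationals, with total error at most $\eta$. Round each $c_jx_j$ to a multiple of $\delta/(2m)$.

Now use dynamic programming. A state consists of the last $\ell$ decisions and the rounded cost so far, and we store the largest partial sum of the rounded $h^+$. This finds a point of least rounded cost at which the rounded $h^+$ is nonnegative, or shows that there is none. By (10), this solves the task.

*Proof of (b).* Take a 1-in-3-SAT instance. Let $m$ be least such that $mb\ge\nu$, where $b=\lceil m\log_2m\rceil$. Then $\nu=\Theta(m^2\log m)$. Split the variables into $m$ blocks of size at most $b$, and do the same with the clauses.

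Each clause is an affine equation $Y_i=0$, where $Y_i$ takes values in $\{-1,0,1,2\}$. Replace each block of clauses by the equivalent equation $\sum_{i<b}4^iY_i=0$. This packing follows the reduction of Pătraşcu and Williams [19]. After division by $W=2m4^{b+1}$, the system reads
$$v_1+\dots+v_m=0\quad\text{in }\mathbb Q^m .$$
Here $v_j$ depends only on the assignment to block $j$, and $\|v_j\|\le1/2$. A nonzero sum has norm at least $1/W$.

Put $q=m+2$, and define the $q\times q$ matrices
$$A(v)=\begin{pmatrix}1&v^\top&\|v\|^2\\0&I&2v\\0&0&1\end{pmatrix},\qquad\text{which satisfy }A(v)A(v')=A(v+v').$$
The entries of each $A(v_j)$ lie in $[-1,1]$.

Cut $[-1,1]$ into $2q$ equal intervals, labeled by $\{\pm1\}\times\{1,\dots,q\}$. Let $(\sigma_j,i_j)$ be the label of the interval containing $\omega_j$, and let $s_j\in[0,1]$ be the relative position of $\omega_j$ in it. These variables are independent and uniform. Define
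$$V_1=-\sigma_1A(v_1)_{1,i_1},\qquad V_j=\sigma_{j-1}\sigma_jA(v_j)_{i_{j-1},i_j}\ \ (1<j<m),\qquad V_m=\sigma_{m-1}A(v_m)_{i_{m-1},q}.$$
With $\alpha=\epsilon/m$, declare constraint $j$ violated when $s_j<\beta_j$, where
$$1-\beta_j=\frac{m-j\epsilon}{m-(j-1)\epsilon}\,(1+\alpha V_j).$$
The fraction is at most $1-\alpha$, so $\beta_j\in(0,1)$.

Given the labels, the violations are independent. In the expansion of $\prod_j(1+\alpha V_j)$, the signs cancel every term except the empty and the full one. The probability of no violation is therefore
$$(1-\epsilon)\Big(1-\alpha^mq^{1-m}\,\|v_1+\dots+v_m\|^2\Big).\tag{17}$$
Put $\delta=(1-\epsilon)\alpha^mq^{1-m}/(3W^2)$. Then (17) equals $1-\epsilon$ at a satisfying assignment, and is at most $1-\epsilon-3\delta$ at any other.

It remains to use polynomial inequalities. Encode the assignments to block $j$ by points $z\in2^{-b}\{0,\dots,2^b-1\}$, and impose $-\prod_z(x_j-z)^2\ge0$. For each $z$, the violation set is a disjoint union of $4q^2$ rectangles in the $(\omega_{j-1},\omega_j)$-plane. For each such rectangle, with center $(a,a')$ and half-sides $(l,l')$, impose
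$$\Big(\frac{\omega_{j-1}-a}l\Big)^{2D}+\Big(\frac{\omega_j-a'}{l'}\Big)^{2D}+4^b(x_j-z)^2\ge1,\qquad D=\lceil m/\delta\rceil .$$
This inequality is void at the other encoding points. At $x_j=z$, it excludes a part of the rectangle of relative area at least $2^{-1/D}\ge1-1/D$. So at the encoding points, $F$ exceeds (17) by an amount in $[0,\delta]$. Elsewhere $F=0$.

Thus $\mathbf X^*_\epsilon\ne\emptyset$ if the formula is satisfiable, and $\mathbf X^*_{\epsilon+\delta}=\emptyset$ otherwise. We have $\log(1/\delta)=\Theta(m\log m)$, so $\ell_\delta=\Theta(m)$. The length $N$ and the construction time are $2^{O(m\log m)}$. A running time $(N/\delta)^{o(\ell_\delta)}$ would be $2^{o(m^2\log m)}=2^{o(\nu)}$. ∎

### D. Examples

**Example 3.8 (the dense hierarchy needs exponential size).** Let $\omega$ be uniform on $[-1,1]^m$, and take the decoupled constraints $\omega_j^2\ge t^2x_j^2$. Here $t=b/m$ and $b=-4\log(1-\epsilon-\delta)$, with $\epsilon+\delta<1$ fixed and $m$ large. Theorem 3.6(b) and (c) apply. Since $F=\prod_j(1-t|x_j|)$, Hoeffding's inequality gives
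$$\lambda(\mathbf X^*_{\epsilon+\delta})\le\lambda\Big\{\sum_j|x_j|\le m/4\Big\}\le e^{-m/8}.$$

Take the Gauss–Legendre rule with an even number $\nu\in\{d+1,d+2\}$ of nodes. It is exact in degree $2d$, and its nodes have modulus at least $\sin\frac{\pi}{2(\nu+1)}\ge\frac1{d+3}$ [20, Theorem 6.21.3]. If $d+3\le m/b$, the product rule is supported in $\mathbf K_x$ for every $x$. Every feasible $\pi$ in (14) then has $\int\pi(x,\cdot)\,d\mu\ge1$, and the outer approximation of [1] is all of $\mathbf X$.

The Stokes constraints of [1] are built from the product of all the defining polynomials, so they are absent when $d<m$. The dense hierarchy therefore needs $d=\Omega(m)$, and matrices of size $2^{\Omega(m)}$.

**Example 3.9 (running intersection is not enough).** Let $\omega$ be a single uniform variable on $[-1,1]$. For small $\delta$, put $q=\lceil\epsilon/\delta\rceil$ and $\beta=\epsilon/(q-1)>\delta$. Choose $q$ disjoint intervals $(c_a-\beta,c_a+\beta)$ in $[-1,1]$, and impose
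$$(\omega-c_a)^2\ge\beta^2x_{a,i}^2,\qquad1\le a\le q,\quad1\le i\le4q^2 .$$
The variable sets $\{x_{a,i},\omega\}$ form a star, so they have the running intersection property.

The risk is $\beta\sum_a\max_i|x_{a,i}|$. On $\{0,1\}^n$, a function satisfying (1) is therefore negative exactly when each of the $q$ blocks contains a $1$. By the one-in-a-box theorem [13], no polynomial of degree less than $q$ has this sign pattern. An $\ell$-local function has degree at most $\ell$ on $\{0,1\}^n$, so $\ell\ge\epsilon/\delta$. One shared noise coordinate thus turns the logarithmic bound of Corollary 3.3 into a bound at least linear in $1/\delta$.

## IV. Conclusion

For independent noise and a $(k,\Delta)$-sparse pattern, a chance-constraint has a representation by one sparse inequality, up to a tolerance $\delta$ in the risk. The cluster size that is needed does not depend on the dimension, and Corollary 3.3 gives it with its leading constant when $\Delta\ge2k-2$. For the chain instances of Section III-C, the same order governs the complexity of optimization under ETH.

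The constant $C$ that our proof provides is very large, so the results are asymptotic and make no claim about numerical performance. The hard instances of Theorem 3.7 have degrees that grow with $1/\delta$. We do not know whether that lower bound holds for bounded degrees.
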